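# On Over-fitting in Supervised Learning of Bayesian Network Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unsupervised estimation of Bayesian network parameters needs a sample whose size is linear in the number of parameters. We show that supervised estimation, judged by the log-score it is meant to optimize, can need exponentially more. This holds for every prior and every algorithm, even on noise-free data. For two-class Naive Bayes with $M$ attributes and $d$ free parameters, the required sample size is $M^{(1/2+o(1))d}$, and the simple prior of Wettig *et al.* attains it. For any two-class logistic model on a finite domain, the sample size is governed by the circuit imbalance of the model. Finally, we classify all network structures. Polynomially many examples suffice if and only if the families containing the class variable form one chain under inclusion, or two chains when the class is binary.

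## 1 Introduction

Wettig *et al.* (2002) showed that the supervised (conditional) likelihood of Naive Bayes (NB), Tree-augmented NB (TAN) and many other networks can be maximized globally; see also Roos *et al.* (2005). They observed that the maximum may lie at infinity and that the fitted models over-fit small samples. They used a simple prior as a remedy, and closed by asking how better priors could prevent over-fitting.

Several known results suggest that a moderate sample should be enough. Unsupervised parameter learning has polynomial sample complexity (Dasgupta, 1997). Under 0/1-loss, linear classifiers need only linearly many examples (Ng & Jordan, 2001). For the supervised log-score, Greiner and Zhou (2002) give a polynomial bound, provided that all table entries are bounded away from zero.

We show that without this proviso the picture changes completely. With three attributes of 50 values each, two-class supervised NB has 148 free parameters. Yet for any method of estimating them there is a noise-free distribution on which, after $10^{12}$ examples, its expected loss is still 99% of that of a fair coin. Our three main results are these.

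1. Each free parameter of two-class NB multiplies the required sample size by $M^{1/2+o(1)}$. No prior improves on the exponent attained by the prior of Wettig *et al.* (Theorems 1 and 3).
2. For every two-class logistic model on a finite domain, the sample size equals a condition number $\kappa$ from linear programming, up to a factor polynomial in $d$ and $\log\kappa$ (Theorem 2).
3. For every network structure and every number of classes, a simple graphical condition decides whether the sample size is polynomial (Theorem 4).

The closest earlier lower bounds are those of Hazan *et al.* (2014). They show that the error of parameter estimates in logistic regression grows with an imposed bound on the weights, using real-valued inputs chosen to suit that bound. Here the inputs are fixed by the network and no bound is imposed. That discrete inputs can force huge weights is known from threshold gates (Håstad, 1994; Alon & Vu, 1997), and we use the latter work. Predictors *outside* the model escape such lower bounds (Foster *et al.*, 2018; Mourtada & Gaïffas, 2022; Qian *et al.*, 2024).

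We treat NB first. Section 2 defines the learning problem, Section 3 gives the lower bound, and Section 4 shows what a prior can achieve. Section 5 interprets these results. Section 6 covers arbitrary networks, and Section 7 concludes.

## 2 The Supervised Model and Its Risk

An *example* $z=(x,y)$ consists of an attribute vector $x$ and a value $y$ of the class variable $X_0$, which has $k\ge2$ values. A *model* is a set of strictly positive conditional distributions $P(y\mid x,\theta)$. For a distribution $P$ on examples, the loss, risk and excess risk are

$$L_\theta(z)=-\log P(y\mid x,\theta),\qquad R_P(\theta)=\mathbb E_P L_\theta,\qquad \mathcal E_P(\theta)=R_P(\theta)-\inf_{\theta'}R_P(\theta').$$

An *estimator* is any rule, possibly randomized, that maps $N$ i.i.d. examples to a member of the model. This includes maximum a posteriori (MAP) estimation with any prior, even one tuned on the data. The *sample complexity* $N(\varepsilon)$ is the least $N$ for which some estimator has expected excess risk at most $\varepsilon$ under every $P$. Throughout, $0<\varepsilon\le1$ and $C$ denotes an absolute constant.

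A set of examples is *separable* if the model can make all their losses arbitrarily small simultaneously. A distribution with separable support is *noise-free*. For such a distribution, risk and excess risk coincide.

The *margin* of $z=(x,y)$ over another class $y'$ is $m=\log[P(y\mid x,\theta)/P(y'\mid x,\theta)]$. Write $\ell(u)=\log(1+e^{-u})$. Then $L_\theta(z)\ge\ell(m)\ge\log2-m/2$, so

$$m\ \ge\ 2\log 2-2L_\theta(z).\tag{1}$$

Until Section 6 there are two classes, $\pm1$. A member of the model is then given by its *logit* $f(x)=\log[P(+1\mid x)/P(-1\mid x)]$. The margin is $m_f(z)=yf(x)$ and the loss is $\ell(m_f(z))$.

Consider NB with $M$ attributes taking values in $\{0,\dots,q-1\}$. By Theorem 1 of Wettig *et al.* (2002), its logits are exactly the *additive* functions

$$f(x)=\alpha+\sum_{i=1}^M\tau_i(x_i).$$

We may normalize $\tau_i(0)=0$. These functions form a linear space of dimension $d=1+M(q-1)$.

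## 3 No Prior Prevents Over-fitting

All our lower bounds use the following form of Le Cam's two-point argument.

**Lemma 1** *Let $P_\pm=(1-p)\lambda+p\rho_\pm$, where $\lambda,\rho_+,\rho_-$ are distributions. Suppose that $\mathcal E_{P_+}(\theta)+\mathcal E_{P_-}(\theta)\ge2\gamma$ for all $\theta$. Then every estimator has expected excess risk at least $\gamma(1-p)^N$ under $P_+$ or under $P_-$.*

**Proof:** With probability $(1-p)^N$, all examples come from $\lambda$. Given this event, the estimate has the same distribution in both cases. Excess risks are nonnegative, so the two expected excess risks sum to at least $2\gamma(1-p)^N$. □

Let the logits form a linear space. Call a list of points *independent* if a logit can take arbitrary values on them. A *trap* consists of points $x_1,\dots,x_n,x_+,x_-$ such that both lists $x_1,\dots,x_n,x_\pm$ are independent and, for some constants $c_j$,

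$$f(x_-)-f(x_+)=\sum_{j=1}^n c_jf(x_j)\quad\text{for all logits } f.$$

Its *weight* is $B=\sum_j|c_j|$. We discard points with $c_j=0$ and label the rest as $z_j=(x_j,\operatorname{sign}c_j)$ and $z_\pm=(x_\pm,\pm1)$. Then

$$\sum_j|c_j|\,m_f(z_j)+m_f(z_+)+m_f(z_-)=0\quad\text{for all } f.\tag{2}$$

So a logit that fits the $z_j$ well makes an error of order $B$ on $z_+$ or on $z_-$.

**Proposition 1** *If the model has a trap of weight $B>0$, then every estimator has expected risk at least $(1-2N/B)\log2$ under some noise-free distribution.*

**Proof:** With $\delta_z$ the point mass at $z$, put

$$P_\pm=\frac1{B+2}\Big(\sum_j|c_j|\,\delta_{z_j}+2\delta_{z_\pm}\Big).\tag{3}$$

Both are noise-free, by independence. By (1) and (2), $R_{P_+}(f)+R_{P_-}(f)\ge2\log2$ for every $f$. Apply Lemma 1 with $p=2/(B+2)$. □

**Example 1** *(Three attributes).* Let $M=3$. List the points $(0,0,0)$ and $(1,0,0)$, followed by

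$$(t,t,0),\quad(t,0,t),\quad(t+1,t,t)\qquad\text{for }t=1,\dots,q-2.$$

Put $x_+=(0,q-1,0)$ and $x_-=(q-1,q-1,0)$. Each listed point uses an attribute value that its predecessors do not, and either of $x_\pm$ uses one that is absent from the list. This gives independence. We have $f(x_-)-f(x_+)=\tau_1(q-1)$, $\tau_1(1)=f(1,0,0)-f(0,0,0)$, and

$$\tau_1(t+1)=2\tau_1(t)+f(t+1,t,t)-f(t,t,0)-f(t,0,t)+f(0,0,0).$$

Unrolling the recursion gives coefficient $2^{q-2}$ to $(1,0,0)$, coefficient $-1$ to $(0,0,0)$, and coefficients $\pm2^{q-2-t}$ to the three points of step $t$. The trap therefore has $3q-2$ points and weight $2^q-2$. Taking $q=50$ gives the figures in the introduction.

For many attributes we use a stronger amplifier. Let $\chi_n$ be the largest absolute value of an entry of $A^{-1}$, over all invertible $n\times n$ matrices $A$ with entries in $\{0,1\}$. Alon and Vu (1997) proved that $\chi_n=n^{(1/2+o(1))n}$.

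**Theorem 1** *For two-class NB with $M\ge3$ attributes of $q\ge2$ values, every estimator has expected risk at least*

$$\big(1-2N/\chi_{M-2}^{\,q-1}\big)\log2$$

*under some noise-free distribution.*

**Proof:** Let $n=M-2$. Take a 0/1 matrix $A$ with rows $a_1,\dots,a_n$ and, after permuting rows and columns, $|(A^{-1})_{11}|=\chi_n$. Let $e$ be the first unit vector. We write an attribute vector as an $n$-vector followed by two single values. List the origin, followed for $l=1,\dots,q-1$ by

$$(l\,a_1,\ l-1,\ 0),\qquad(l\,a_j,\ 0,\ 0)\ \ (2\le j\le n),\qquad(l\,e,\ l,\ 0).$$

Put $v_l=(\tau_1(l),\dots,\tau_n(l))$ and $t_l=\tau_{n+1}(l)$, so $t_0=0$. The values of $f-\alpha$ at the points of step $l$ are

$$a_1\cdot v_l+t_{l-1},\qquad a_j\cdot v_l,\qquad e\cdot v_l+t_l.$$

Hence the values of $f$ on the list can be prescribed freely, and they determine $\alpha,v_1,t_1,v_2,t_2,\dots$ linearly, in that order.

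Let $x_+=(0,0,1)$ and $x_-=(0,q-1,1)$. Both use a new value of the last attribute, and $f(x_-)-f(x_+)=t_{q-1}$. So we have a trap.

Prescribe $f=1$ at $(a_1,0,0)$ and $f=0$ on the rest of the list. Then $|t_1|=\chi_n$ and $|t_l|=\chi_n|t_{l-1}|$ for $l\ge2$. The coefficient of $(a_1,0,0)$ thus has absolute value $\chi_n^{q-1}$, and Proposition 1 applies. □

## 4 What a Prior Can Achieve

Let $\mathcal L$ be a space of real functions on a finite set, of dimension $d\ge1$. A nonzero $g\in\mathcal L$ is *elementary* if no nonzero member of $\mathcal L$ has support strictly contained in that of $g$. The *circuit imbalance* $\kappa$ of $\mathcal L$ is the largest ratio $|g(x)/g(x')|$ with $g$ elementary and $g(x')\ne0$; see Ekbatani *et al.* (2022).

Suppose $\mathcal L$ is the column space of a matrix with $d$ columns. The rows at which an elementary $g$ vanishes have rank $d-1$, since otherwise its support could be reduced. Fix $d-1$ independent such rows. Then $g(x)$ is proportional to the determinant they form with row $x$. For an integer matrix it follows that

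$$\kappa\ \le\ \text{the largest absolute value of a subdeterminant}.\tag{4}$$

The next lemma is a proximity argument of a kind standard in linear programming.

**Lemma 2** *For $f\in\mathcal L$ and $H>0$ there is an $f'\in\mathcal L$ with the same sign as $f$ at every point, such that $\|f'\|_\infty\le d\kappa H$ and $\ell(yf'(x))\le\ell(yf(x))+e^{-H}$ for all $x,y$.*

**Proof:** Consider the $f'\in\mathcal L$ that have the signs of $f$ and satisfy $\min(|f|,H)\le|f'|\le|f|$ pointwise. They form a nonempty compact set. Choose one that minimizes $\sum_x|f'(x)|$.

At each example, either $yf'(x)\ge yf(x)$ or $yf'(x)\ge H$. This gives the bound on the loss.

By Rockafellar (1969), $f'$ is a sum of at most $d$ elementary vectors, each agreeing in sign with $f'$ on its own support. Let $g$ be one of them. If $|f'|>H$ throughout the support of $g$, subtracting a small multiple of $g$ would contradict minimality. So $0<|g(x)|\le|f'(x)|\le H$ for some $x$, and hence $\|g\|_\infty\le\kappa H$. □

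Call a set $V$ of $d$ points *dominating* if $\|f\|_\infty\le\sum_{x\in V}|f(x)|$ for all $f\in\mathcal L$. By Cramer's rule, $d$ rows of largest absolute determinant form such a set. We use the prior proportional to $e^{-\Psi}$, where

$$\Psi(f)=\sum_{x\in V}\big[\ell(f(x))+\ell(-f(x))\big].\tag{5}$$

It adds one virtual example of each class at each point of $V$.

**Proposition 2** *Let the model $\mathcal F\subseteq\mathcal L$ contain $0$, and with each $f$ contain all members of $\mathcal L$ having the same signs. Let $\hat f\in\mathcal F$ maximize the log-posterior under (5) to within $1$. Then $\mathbb E\,\mathcal E_P(\hat f)\le\varepsilon$ for every $P$, provided that*

$$N\ge C\kappa d^3\varepsilon^{-2}\log^2(2\kappa d/\varepsilon).$$

**Proof:** Let $R_N$ be the average training loss, so that $\hat f$ minimizes $NR_N+\Psi$ to within 1. Put $H=\log N\ge1$ and $Q=5d^2\kappa H$. For any $f\in\mathcal F$, Lemma 2 gives $f'\in\mathcal F$ with $NR_N(f')\le NR_N(f)+1$ and $\Psi(f')\le d^2\kappa H+2d$. Therefore

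$$NR_N(\hat f)+\Psi(\hat f)\le NR_N(f)+Q\quad\text{for all }f\in\mathcal F.\tag{6}$$

Taking $f=\hat f$ shows that $\|\hat f\|_\infty\le\Psi(\hat f)\le Q$.

Let $\delta=\varepsilon/10$ and $\eta=\delta/Q$. If $\|f\|_\infty\le Q$, its loss $L$ lies in $[0,2Q]$, so $e^{-\eta L}\le1-\eta(1-\delta)L$. Hence

$$\mathbb E\exp\big(\eta N[(1-\delta)R_P(f)-R_N(f)]\big)\le1.$$

The ball $\|f\|_\infty\le Q$ in $\mathcal L$ has a $\delta$-net of at most $(3Q/\delta)^d$ points, and $\ell$ is 1-Lipschitz. Summing over the net and applying Jensen's inequality gives

$$\mathbb E\big[(1-\delta)R_P(\hat f)-R_N(\hat f)\big]\le2\delta+\frac{Qd\log(3Q/\delta)}{\delta N}.$$

For $N$ as stated, both the last term and $Q/N$ are at most $\delta$. Let $R^*=\inf_{\mathcal F}R_P\le\log2$. By (6), $(1-\delta)\,\mathbb E R_P(\hat f)\le R^*+4\delta$, so $\mathbb E R_P(\hat f)\le R^*+10\delta$. □

The dependence on $\kappa$ is necessary for every linear model.

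**Theorem 2** *For every two-class model whose logits form a space $\mathcal L$ as above, and every $\varepsilon\le1/40$,*

$$\kappa/2\ <\ N(\varepsilon)\ \le\ C\kappa d^3\varepsilon^{-2}\log^2(2\kappa d/\varepsilon).$$

*The upper bound is attained by MAP estimation with a concave log-posterior.*

**Proof:** The upper bound is Proposition 2.

For the lower bound, take an elementary $g$ with $|g(x)/g(x_1)|=\kappa$, and independent points $x_2,\dots,x_d$ at which $g$ vanishes. Then $x_1,\dots,x_d$ are independent, so $f(x)=\sum_jc_jf(x_j)$ for all $f$ and some constants $c_j$. Substituting $g$ shows $|c_1|=\kappa$. Thus $B=\sum_j|c_j|\ge\kappa\ge1$.

Let $P_+$ give mass $|c_j|/B$ to $(x_j,\operatorname{sign}c_j)$. It is noise-free. Let $P_-=(1-p)P_++p\,\delta_{(x,-1)}$ with $p=1/(B+1)$.

Suppose $\mathcal E_{P_+}(f)\le1/10$. Jensen's inequality gives $\ell(f(x)/B)\le1/10$, so $f(x)\ge2B$. Then

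$$\mathcal E_{P_-}(f)\ge2Bp-\log2\ge1-\log2>1/10.$$

Lemma 1 applies with $\gamma=1/20$, and $(1-p)^N>1/2$ whenever $N\le\kappa/2$. □

**Theorem 3** *Fix $\varepsilon<\log2$. For two-class NB with $M$ attributes of $q$ values, and $d=1+M(q-1)$,*

$$N(\varepsilon)=M^{(1/2+o(1))\,d}\qquad\text{as }M\to\infty,\text{ uniformly in }q\ge2.$$

*The lower bound holds already for noise-free distributions. The upper bound is attained by MAP estimation with the prior (28) of Wettig et al. (2002).*

**Proof:** The lower bound follows from Theorem 1 and the estimate of $\chi_n$.

For the upper bound, drop the normalization $\tau_i(0)=0$ and collect $\alpha$ and all $\tau_i(l)$ in a vector $\beta$ of length $1+Mq\le2d$. Then $f=A\beta$, where $A$ is a 0/1 matrix of rank $d$ with $M+1$ ones in each row. Regard the coordinates of $\beta$ as extra points of probability zero, and let

$$\mathcal L=\{(A\beta,\beta)\}.$$

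The extra points are dominating. For them, (5) is precisely the two-class case of the prior of Wettig *et al.*

By Hadamard's inequality, every subdeterminant of $A$ is at most $(M+1)^{d/2}$ in absolute value. Appending unit rows preserves this bound. Now apply (4) and Proposition 2. □

## 5 Other Views of the Lower Bound

**Correct models.** Replace the labels in (3) by labels drawn from a member of the model that gives each original label probability at least $1-\eta$. The new distributions are pointwise at least $(1-\eta)P_\pm$, and their minimal risks tend to zero with $\eta$. Lemma 1 then gives a bound arbitrarily close to that of Proposition 1. So it does not help to know that the conditional model is exactly right.

**Probability of failure.** Every $f$ has risk at least $\log2$ under one of the distributions (3). Under one of them, the estimate is therefore no better than a coin with probability at least $\frac12(1-2N/B)$.

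**Cross-validation.** The expected leave-one-out log-score on $N+1$ examples equals the expected risk on $N$. So every estimator has a separable data set on which this score is at least $(1-2N/B)\log2$.

**Unsupervised learning.** In any network, adding one to every count gives expected excess *joint* log-loss at most the number of free parameters divided by $N+1$. This is the classical calculation for Laplace's rule. On $N+1$ examples, a table row with $r$ entries and total count $n>0$ contributes $n\log(1+(r-1)/n)\le r-1$ more to the leave-one-out loss than to the maximum likelihood loss.

The same calculation learns a full conditional table on $M$ binary attributes from $2^M/\varepsilon$ examples. For large $M$, that is far fewer than supervised NB needs for its $M+1$ parameters.

**Leaving the model.** Qian *et al.* (2024) attain excess risk $O(d\log N/N)$ with a predictor that is not a logistic model. Theorem 3 thus measures the price of predicting with a single parameter vector.

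## 6 Arbitrary Bayesian Networks

Let $\mathcal B$ be any network structure, and let attribute $X_i$ have $n_i\ge2$ values. Number the children of $X_0$ as $X_1,\dots,X_M$ in topological order. For $0\le i\le M$, define the *family*

$$F_i=(Pa_i\cup\{X_i\})\setminus\{X_0\}.$$

Note that $X_j\notin F_i$, and hence $F_j\not\subseteq F_i$, whenever $i<j\le M$. The supervised model consists of the distributions

$$P(y\mid x,\theta)\ \propto\ \prod_{i=0}^M\theta_i(y,x_{F_i}),$$

where $\theta_i$ is a strictly positive probability table for $X_i$. Let $T$ be the total number of entries in these tables. The *width* of $\mathcal B$ is the largest number of families that are pairwise incomparable under inclusion.

Condition 1 of Wettig *et al.* (2002), which ensures a concave parameterization, asks that each child $X_i$ have a parent $X_p$ with $0\le p\le M$ and $Pa_i\subseteq Pa_p\cup\{X_p\}$. Sample complexity is decided by a different condition.

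**Condition 2** *The width is 1, or the width is 2 and $k=2$.*

**Theorem 4** *Let $\mathcal B$ be any structure and $k\ge2$.*

*(i) If Condition 2 holds, then $N(\varepsilon)\le CT^3\varepsilon^{-2}\log^2(2T/\varepsilon)$ for all choices of the $n_i$.*

*(ii) If it fails, there is a constant $K$, depending only on $\mathcal B$, with the following property. For each $q\ge3$ one can choose $2\le n_i\le Kq$ so that, whenever $N\le2^{q-3}$, every estimator has expected risk at least $1/(Kq)$ under some noise-free distribution. If $k\ge3$ or Condition 1 holds, this risk is at least $1/K$.*

*Hence, for fixed $\mathcal B$ and $k$, the sample complexity is polynomial in $T$ and $1/\varepsilon$ if and only if Condition 2 holds.*

**Remark.** Under Condition 1, no family contains two incomparable families. To see this, take the first $F_i$ that does. Then $i\ge1$ and neither of the two contains $X_i$. Both therefore lie in the earlier family $F_p$, a contradiction.

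So under Condition 1 the width is the number of maximal families. It is $M$ for NB, and $M-1$ for TAN with $M\ge2$. If it is 1, the model is a full conditional table, by Theorem 3 of Wettig *et al.* Thus, with three or more classes, *the only models satisfying Condition 1 that have polynomial sample complexity are full tables*. Conversely, $X_0\to X_1\leftarrow X_2$ violates Condition 1 but has width 1.

The proof uses three elementary facts about tables.

**(Greedy choice)** Fix two classes $y,y'$ and the other parents of a child $X_i$. Some value of $X_i$ is no more likely under $y$ than under $y'$. That value contributes at most 0 to the margin of $y$ over $y'$.

**(Spare values)** Suppose some value of a child $X_i$ occurs in none of a given set of examples. On those examples, $\log\theta_i$ can then be any function of $(y,x_{F_i})$, up to a constant: scale the entries down and give the remaining mass to the spare value. (Compare the subnormalized tables of Guo *et al.*, 2005.) For $X_0$, any function is possible up to a term that does not depend on $y$.

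**(Signs)** For $k=2$, the logits are exactly the sums $f=\sum_{i=0}^Mr_i(x_{F_i})$ in which $r_0$ is arbitrary and each other $r_i$ obeys a *sign rule*: for fixed parents, it is identically zero in $x_i$ or takes both signs. Indeed, $r$ is a log-ratio of two positive distributions exactly when $\sum_x p(x)e^{r(x)}=1$ for some positive distribution $p$.

**Proof of Theorem 4(i)** First let $k=2$ and let the width be at most 2. Collect all values of the $r_i$ in a vector $\beta$, of length at most $T$, and write $f=A\beta$.

By Dilworth's theorem, the families split into two chains. Within one chain, the columns of $A$ are indicators of sets any two of which are nested or disjoint. The incidence matrix of a union of two such laminar systems is totally unimodular (Schrijver, 2003, Theorem 41.11). By (4), $\mathcal L=\{(A\beta,\beta)\}$ has $\kappa=1$. The coordinates of $\beta$ are dominating, and the sign rule involves only their signs. Proposition 2 gives the bound.

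Now let the width be 1 and $k$ arbitrary, so that $F_0\subset\dots\subset F_M$. Put $\pi_0=\theta_0$ and define

$$w_i=\sum_y\pi_{i-1}(y)\,\theta_i(y),\qquad\pi_i(y)=\pi_{i-1}(y)\,\theta_i(y)/w_i.$$

These depend on $x$ only through $x_{F_i}$. They satisfy $\sum_{x_i}w_i=1$ and $\sum_{x_i}w_i\pi_i=\pi_{i-1}$, and $\pi_M=P(\cdot\mid x,\theta)$.

Let $\delta=\varepsilon/4$ and $\pi_i'=(1-\delta)\pi_i+\delta/k$. Then $\theta_0'=\pi_0'$ and $\theta_i'=w_i\pi_i'/\pi_{i-1}'$ are valid tables, and their product is proportional to $\pi_M'$. So mixing with the uniform distribution stays inside the model. It raises each loss by at most $2\delta$.

Minimize the training loss, to within $\delta$, over the members of the model whose class probabilities are all at least $\delta/k$. Their losses lie in $[0,\log(k/\delta)]$ and depend only on $(y,x_{F_M})$, which takes at most $T$ values. The expected $\ell_1$ distance between the empirical and true distributions of this pair is at most $\sqrt{T/N}$. The expected excess risk is therefore at most $3\delta+\log(k/\delta)\sqrt{T/N}$, which suffices. □

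**Proof of Theorem 4(ii)** We simulate the trap of Example 1 inside $\mathcal B$.

**Stage 1** *(What a simulation must do).* Let $Z$ be the set of the $3q-2$ labelled examples $z=((t_1,t_2,t_3),y)$ of that trap. To each $z$ we shall assign a nonempty set $D(z)$ of at most $J$ examples for $\mathcal B$, with two properties.

(a) If an additive logit $f^*=\sum_{j=1}^3\tau_j^*(t_j)$ has positive margins on $Z'\subseteq Z$, then $\bigcup_{z\in Z'}D(z)$ is separable. (The constant $\alpha$ is absorbed in $\tau_1^*$.)

(b) For each $\theta$ there is an additive logit $f$ such that, for all $z\in Z$,

$$m_f(z)\ge2\log2-2\sum_{z'\in D(z)}L_\theta(z').$$

Given these, replace each $\delta_z$ in (3) by the uniform distribution on $D(z)$. The two distributions are noise-free by (a). By (b) and (2), their risks sum to at least $2(\log2)/J$ for every $\theta$. For $N\le2^{q-3}$, Lemma 1 gives expected risk at least $(\log2)/(2J)$.

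It remains to construct $D$ using $O(q)$ values per attribute, with $J=O(q)$ in general and $J=O(1)$ in the two special cases. Implied constants depend only on $\mathcal B$. Any attribute not given a role below is binary and held at its first value, so it has a spare value. We write $f^*(z)$ for $f^*(t_1,t_2,t_3)$.

**Stage 2** *(At least three classes, width at least 2).* This construction is in the spirit of the universality of $3\times n\times n$ tables (De Loera & Onn, 2006).

Take incomparable $F_a,F_b$ with $a<b$, and an attribute $U\in F_a\setminus F_b$. Let $U$ take values in $Z$. Let $X_b$ take values $(j,t)$ with $j\in\{1,2,3\}$ and $0\le t<q$. Give each a spare value, and make the children after $X_b$ binary. We read $j+1$ cyclically.

The set $D(z)$ contains, for $j=1,2,3$, all examples with $U=z$, $X_b=(j,t_j)$ and arbitrary values of the later children. Their class is $j$ if $y=+1$, and $j+1$ if $y=-1$. Thus $J\le3\cdot2^M$.

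The tables before $b$ do not involve $X_b$, and table $b$ does not involve $U$. On these examples, the sum of $\log\theta_0,\dots,\log\theta_b$ for class $i$ therefore has the form $G_i(z)+H_i(j,t)$.

For (a), choose $G$ so that

$$G_j(z)-G_{j+1}(z)=f^*(z)/3-\tau_j^*(t_j)\qquad(j=1,2,3).$$

This is possible because the right-hand sides sum to zero. Put $H_j(j,t)=\tau_j^*(t)$ and $H_{j+1}(j,t)=0$, and make $H_i(j,t)$ sufficiently negative for all other classes. Then $j$ and $j+1$ are the two leading classes, and their scores differ by $f^*(z)/3$. Using spare values, tables $a$ and $b$ can realize any multiple of $G$ and $H$. Make the other tables uniform and let the multiple grow. This proves (a).

For (b), put $\tau_j(t)=H_j(j,t)-H_{j+1}(j,t)$ and $f=\sum_j\tau_j(t_j)$. For each $j$, choose the later children greedily, in order. This gives an example in $D(z)$ whose margin over the other class in $\{j,j+1\}$ is at most

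$$y\,[G_j(z)-G_{j+1}(z)+\tau_j(t_j)].$$

These three bounds sum to $m_f(z)$, and (1) gives (b).

**Stage 3** *(Two classes, width at least 3).* Choose pairwise incomparable $F_a,F_b,F_c$ with $a<b<c$ and $b$ as large as possible. Call a child $X_i$ with $b<i<c$ *blind* if $F_i\subseteq F_c$, and *sighted* otherwise.

A sighted child has $F_i\supseteq F_a\cup F_b$. Otherwise $(a,i,c)$ or $(b,i,c)$ would contradict the choice of $b$. By the Remark, there are no sighted children under Condition 1.

*The examples.* Make all children after $X_b$, except $X_c$, binary, and call them *free*. A *mode* is either the symbol $*$ or a configuration $\sigma$ of the sighted children. If there are none, the only $\sigma$ is the empty configuration. Let $v$ range over the $O(q)$ tuples $(z,\mu_1,\dots,\mu_4)$ with $z\in Z$ and modes $\mu_j$.

Pick $U\in F_a\setminus F_b$, $V\in F_a\setminus F_c$ and $V'\in F_b\setminus F_c$. The attribute $U$ stores a bit $u$, the child $X_b$ stores a bit $w$, and both $V$ and $V'$ store $v$. An attribute with two roles stores both items.

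Number the pairs $(u,w)=(0,0),(1,1),(0,1),(1,0)$ as $j=1,2,3,4$, and put $(\xi_1,\dots,\xi_4)=(1,1,-1,-1)$. Let $X_c$ take values $(j,t)$ with $1\le j\le4$ and $0\le t<q$. Each of $U,V,V',X_b,X_c$ also gets one extra value.

Fix $j$ and $v=(z,\mu_1,\dots,\mu_4)$, and set $t_4=0$. The *block* $(j,v)$ consists of the examples of class $y\xi_j$ that store $j$ and $v$, have any values at the free children, and satisfy at least one of the following:

- $X_c=(j,t_j)$;
- $\mu_j$ is a configuration $\sigma$, and the configuration of the sighted children is not $\sigma$.

In the second case $X_c$ may take any value, including its extra one. Let $D(z)$ be the union of the blocks whose $v$ begins with $z$. Then $J=O(q)$, and $J=O(1)$ if there are no sighted children.

*Property (a).* Put $\tau_4^*=0$ and

$$s(j,v)=\xi_j\big(f^*(z)/4-\tau_j^*(t_j)\big).$$

Since $\sum_j\xi_js(j,v)=0$, this is a function of $(u,v)$ plus a function of $(w,v)$. Realize these as $r_a$ and $r_b$, using spare values. Put $r_c=\xi_j\tau_j^*(t)$ at $X_c=(j,t)$, and use the extra value of $X_c$ to meet the sign rule.

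A sighted child's family determines $(j,v)$. In a block of class $\omega$ and mode $\sigma$, let its $r_i$ be $-\omega\delta$ when $x_i=\sigma_i$, and $\omega/\delta$ otherwise. Set all remaining terms to zero. The sign rule holds.

In a block of mode $*$, or when the sighted children equal $\sigma$, the margin is at least $yf^*(z)/4-M\delta$. On all other examples it tends to $+\infty$ as $\delta\downarrow0$. For small $\delta$, all margins on $\bigcup_{z\in Z'}D(z)$ are thus positive. Scaling all $r_i$ proves (a).

*Property (b).* Now let the $r_i$ come from an arbitrary $\theta$. On our examples, each $r_i$ with $i<b$ depends only on $(u,v)$, and $r_b$ only on $(w,v)$. Their sum $s(j,v)$ therefore satisfies

$$\sum_{j=1}^4\xi_j\,s(j,v)=0.\tag{7}$$

Let $h$ be the sum of $r_c$ and the $r_i$ of the blind children. None of these terms depends on $v$, because $V,V'\notin F_c$.

Fix $(j,t)$. For $\omega=\pm1$, let *rule $\omega$* give each blind child, when its turn comes, its first value with $\omega r_i\le0$. Let $h^\omega(\sigma)$ be the value of $h$ when $j$ is stored, the sighted children equal $\sigma$, the blind children follow rule $\omega$, and $X_c=(j,t)$. Put

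$$g_\omega=\min_\sigma\ \omega\, h^\omega(\sigma),$$

and let $\sigma_\omega$ attain the minimum. Consider a block $(j,v)$ with $t_j=t$. Write $s=s(j,v)$, and let $m$ be the least margin in the block. We claim that

$$m\le\omega s+\max(g_\omega,0)\qquad\text{if the block has class }\omega\text{ and mode }\sigma_\omega,\tag{8}$$

$$m\le-\omega s-g_\omega\qquad\text{if the block has class }-\omega\text{ and mode }*.\tag{9}$$

In both cases, go through the children after $X_b$ in order. Let the blind ones follow rule $\omega$, and choose the other free ones greedily against the class of the block.

For (8), if the sighted children come out as $\sigma_\omega$, take $X_c=(j,t)$. The margin is then at most $\omega s+g_\omega$. Otherwise $X_c$ may also be chosen greedily, and the margin is at most $\omega s$.

For (9), take $X_c=(j,t)$. For the resulting $\sigma$, the margin is at most $-\omega s-\omega h^\omega(\sigma)\le-\omega s-g_\omega$.

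If $g_\omega\ge0$ for some $\omega$, fix such an $\omega$ and define $\eta(j,t)=\omega g_\omega$. Otherwise define $\eta(j,t)=0$. In the first case use (8) and (9), and in the second use (8) for both signs. Either way, for each class $\omega'$ there is a mode, not depending on $v$, for which

$$m\le\omega'\big(s(j,v)+\eta(j,t)\big).\tag{10}$$

Let $f=\sum_{j=1}^4\xi_j\,\eta(j,t_j)$. Since $t_4=0$, this is an additive logit in $(t_1,t_2,t_3)$. Given $z$, choose $v=(z,\mu_1,\dots,\mu_4)$ so that (10) holds in all four blocks $(j,v)$, with $\omega'=y\xi_j$. Add the four inequalities. The terms $s(j,v)$ cancel by (7), so $m_f(z)$ is at least the sum of the margins of four distinct examples in $D(z)$. Now (1) gives (b). □

## 7 Conclusion and Future Work

A concave supervised likelihood makes the parameters easy to fit, but it does not make them learnable from a reasonable amount of data. For two-class NB no prior changes the exponent of the sample complexity, and for general networks the dividing line is Condition 2. These are worst-case statements about predicting with one parameter vector. For the remaining structures, polynomial guarantees require an assumption on the distribution, a restriction on the parameters one competes with, or a predictor outside the model.

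Two quantitative questions remain open. One is the exact exponential growth rate for general structures and for more than two classes. The other is whether the risk $1/(Kq)$ in Theorem 4(ii) can be made constant for every two-class structure of width at least 3.

## References

Alon, N., & Vu, V.H. 1997. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory A*, **79**, 133–160.

Dasgupta, S. 1997. The sample complexity of learning fixed-structure Bayesian networks. *Machine Learning*, **29**, 165–180.

De Loera, J.A., & Onn, S. 2006. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, **17**, 806–821.

Ekbatani, F., Natura, B., & Végh, L.A. 2022. Circuit imbalance measures and linear programming. *In: Surveys in Combinatorics 2022*. Cambridge University Press.

Foster, D.J., Kale, S., Luo, H., Mohri, M., & Sridharan, K. 2018. Logistic regression: The importance of being improper. *In: Proceedings of COLT 2018*.

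Greiner, R., & Zhou, W. 2002. Structural extension to logistic regression: Discriminative parameter learning of belief net classifiers. *In: Proceedings of AAAI 2002*.

Guo, Y., Wilkinson, D., & Schuurmans, D. 2005. Maximum margin Bayesian networks. *In: Proceedings of UAI 2005*.

Håstad, J. 1994. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, **7**, 484–492.

Hazan, E., Koren, T., & Levy, K.Y. 2014. Logistic regression: Tight bounds for stochastic and online optimization. *In: Proceedings of COLT 2014*.

Mourtada, J., & Gaïffas, S. 2022. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *Journal of Machine Learning Research*, **23**.

Ng, A.Y., & Jordan, M.I. 2001. On discriminative vs. generative classifiers: A comparison of logistic regression and naive Bayes. *Advances in Neural Information Processing Systems*, **14**.

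Qian, J., Rakhlin, A., & Zhivotovskiy, N. 2024. *Refined risk bounds for unbounded losses via transductive priors*. arXiv:2410.21621.

Rockafellar, R.T. 1969. The elementary vectors of a subspace of $R^N$. *In: Combinatorial Mathematics and Its Applications*. University of North Carolina Press.

Roos, T., Wettig, H., Grünwald, P., Myllymäki, P., & Tirri, H. 2005. On discriminative Bayesian network classifiers and logistic regression. *Machine Learning*, **59**, 267–296.

Schrijver, A. 2003. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

Wettig, H., Grünwald, P., Roos, T., Myllymäki, P., & Tirri, H. 2002. *On supervised learning of Bayesian network parameters*. HIIT Technical Report 2002–1.
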